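# Global Optimal Control via Evolution Partial Differential Equation with Universal Definite Conditions

Claude

*Autonomous unpublished manuscript*

(2027.01)

*Abstract:* **The Evolution Partial Differential Equation (EPDE) of the Variation Evolving Method is a local descent equation that accepts infeasible initial guesses. We show that the guess alone can make it search globally. We consider fixed-horizon, control-affine problems with double-integrator actuated coordinates, quadratic control cost and bounded smooth nonlinearities. The running cost contains the time derivative of a fixed trigonometric polynomial of those coordinates. If its frequencies span the control space and the gain matrix is generic, one sequence of perturbations of the zero-control trajectory serves every such problem. Along this sequence, the unmodified EPDE reaches and remains in arbitrarily small neighborhoods of the global minimizers. If these are isolated extremals, it converges to one of them from all but finitely many of the guesses. Feasible guesses cannot have this property, and no guesses have it when the frequencies fail to span. The proof shows that the decaying dynamics error can store and execute a program. No efficiency is claimed.**

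## I. INTRODUCTION

Most numerical methods for Optimal Control Problems (OCPs) are local, so their result on a nonconvex problem depends on the initial guess. Methods that accept a dynamically infeasible guess offer additional freedom, and experiments show that a well-informed state guess helps them avoid poor local minima [1]. Guarantees of global optimality are usually obtained by changing the descent dynamics. Examples are the addition of noise [2], the addition of a decaying dither under conditions on the objective [3], and the replacement of the objective by the solution of a Hamilton–Jacobi equation [4][5].

The Variation Evolving Method (VEM) lets the states and controls evolve in a virtual variation time [6]. In Ref. [7], Zhang, Yong and Qian derived an Evolution Partial Differential Equation (EPDE) whose definite conditions, that is, the initial guess, may be arbitrary. The dynamics error decays exponentially while the control follows a gradient. Terminal constraints are treated in Ref. [8], and a related gradient flow of feasible trajectories is analyzed in Ref. [9]. The convergence statement of Ref. [7] concerns first-order optimality conditions, and infeasibility serves there as a convenience.

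This paper asks whether an infeasible guess, chosen without knowing the problem, can make the same EPDE find the global optimum. For the class in Problem 1 below, under a nondegeneracy condition (Assumption 1), it can. A guess can make the EPDE evaluate the cost at any finite list of controls and move to any continuous function of the cost differences, with arbitrary accuracy (Theorem 1). This yields one sequence of guesses that is globally successful on the whole class (Theorem 2). Both the infeasibility and the spanning part of Assumption 1 are necessary (Theorem 3).

Several ideas come from elsewhere. The closest in spirit is the theorem of Abbe and Sandon [10] that stochastic gradient descent emulates any efficient learning algorithm on a network whose architecture and initialization are built for that algorithm. Here the equation is fixed and only the guess changes. Initial data acting as an external signal are familiar from oscillator heat baths [11]. Steering a family of systems with one input is the subject of ensemble controllability [12]. Our Lemma 3 is a variant, with different generators, of the torus theorem of Agrachev and Sarychev [13], who also use shears to realize continuous maps. The new steps are the storage of inputs in the dynamics error, their use to measure an unknown cost, and the criterion for universality.

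The results concern the continuous equation and give no useful bound on the size of the guess. Section II states the problem and the principle. Section III constructs the guesses and proves the necessity result. Section IV gives examples.

## II. PRINCIPLE OF THE CONSTRUCTION

Throughout, we fix a horizon $T>0$, a symmetric positive-definite $m\times m$ gain $K$, a feasibility gain $\kappa>0$, and a real trigonometric polynomial

$$\psi(q)=\sum_{\xi\in\Xi}b_\xi e^{\mathrm i\xi^{\mathrm T}q},\qquad b_{-\xi}=\overline{b_\xi}\ne0, \tag{1}$$

where $\Xi=-\Xi$ is a finite subset of $\mathbb R^m\setminus\{0\}$.

**Problem 1**: For the state $x=(q,v,y)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^n$, $n\ge0$, minimize

$$J=\varphi(x(T))+\int_0^T\Big(\tfrac12u^{\mathrm T}Ru+\ell(x,t)+\psi_q(q)^{\mathrm T}v\Big)\mathrm dt \tag{2}$$

subject to

$$\dot q=v,\qquad \dot v=u,\qquad \dot y=g(x,t)+G(x,t)u,\qquad x(0)=x_0=(0,0,y_0). \tag{3}$$

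The matrix $R$ is symmetric positive-definite. The functions $g,G,\ell,\varphi$ are $C^2$ and bounded together with their first and second derivatives.

We write $\mathcal P(\Lambda)$ for the problems in which these bounds, in operator norms, are at most $\Lambda$ and $\Lambda^{-1}I\le R\le\Lambda I$. The last term of Eq. (2) is a terminal cost $\psi(q(T))-\psi(0)$ written in Lagrange form. Example 2 shows that this term and the states $q,v$ can be adjoined to a problem that lacks them.

Let $L$ be the integrand of Eq. (2), and write Eq. (3) as $\dot x=f(x,u,t)$. Define the errors $e_f=\dot x-f$ and $e_0=x(0)-x_0$. With fixed terminal time and both feasibility gains equal to $\kappa I$, the EPDE (Eq. (50) of Ref. [7]) is

$$\frac{\partial e_f}{\partial\tau}=-\kappa e_f,\qquad \frac{\mathrm de_0}{\mathrm d\tau}=-\kappa e_0,\qquad \frac{\partial u}{\partial\tau}=-K(L_u+f_u^{\mathrm T}\lambda), \tag{4}$$

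where $\dot\lambda=-L_x-f_x^{\mathrm T}\lambda$ and $\lambda(T)=\varphi_x(x(T))$. Integration by parts identifies $\lambda$ with the quantity $p_f$ of Ref. [7].

Let $H=L^2([0,T];\mathbb R^m)$ with $\langle u,u'\rangle=\int_0^Tu^{\mathrm T}K^{-1}u'\,\mathrm dt$. Gradients refer to this product. Let $x^u=(q^u,v^u,y^u)$ be the solution of Eq. (3), and let $J(u)$ be its cost. An *extremal* is a zero of $\nabla J$, and $\mathcal M$ denotes the set of global minimizers.

Suppose that the guess $(\tilde x,\tilde u)$ has errors $\tilde e_f,\tilde e_0$. Let $J_a(u)$ be the cost (2) along the solution of $\dot x=f+a\tilde e_f$, $x(0)=x_0+a\tilde e_0$. Then Eq. (4) is the locally Lipschitz equation

$$\frac{\mathrm du}{\mathrm d\tau}=-\nabla J_a(u),\qquad a=e^{-\kappa\tau}. \tag{5}$$

We first collect some standard facts.

**Lemma 1**: For problems in $\mathcal P(\Lambda)$ the following hold.

i) $J(u)-\frac12\int u^{\mathrm T}Ru\,\mathrm dt$ is bounded, and $\nabla J$ is bounded and Lipschitz on every ball, uniformly over $\mathcal P(\Lambda)$.

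ii) Every bounded sequence with $\nabla J\to0$ has a convergent subsequence. Every minimizing sequence has a subsequence converging to a point of $\mathcal M$.

iii) One compact subset of $H$ contains $\mathcal M$ for all problems in $\mathcal P(\Lambda)$.

Proof: Write $J=\frac12\int u^{\mathrm T}Ru\,\mathrm dt+U(u)$. Then $U$ is bounded, and

$$\nabla U(u)(t)=K\big[f_u^{\mathrm T}\mu(t)+(T-t)\psi_q(q^u(T))\big],\qquad \dot\mu=-\ell_x-f_x^{\mathrm T}\mu,\quad \mu(T)=\varphi_x. \tag{6}$$

We have $|f_x|\le C(1+|u|)$. For $u$ in a ball, Gronwall's inequality therefore bounds $x^u-x_0$ and $\mu$ in the Sobolev space $W^{1,2}$, and makes them Lipschitz in $u$ in the uniform norm. This proves i).

It also bounds $\nabla U$ in $W^{1,2}$, which embeds compactly in $H$. Since $\nabla J=KRu+\nabla U$ and minimizers are uniformly bounded, iii) and the first part of ii) follow.

Weak convergence is uniform against compact sets of test vectors, so the mean value theorem shows that $U$ is weakly sequentially continuous. A weak limit of a minimizing sequence is thus a minimizer. The quadratic terms then converge, which makes the convergence strong. ■

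We use guesses of the form

$$\tilde u=0,\qquad \tilde x=x^0+w,\qquad w=(w_q,w_v,0),\quad w_q,w_v\in C_c^\infty((0,T);\mathbb R^m), \tag{7}$$

where $x^0$ is the response to the zero control. We call this *the guess $w$*. For $n=0$ it is simply $\tilde x=w$.

The principle is easiest to see for $m=1$, $K=1$ and $\psi=\cos q$. Put a narrow spike of area $\bar v$ in $w_v$ at time $t_1$, and let $w_q=\bar q$ on the spike. As the spike narrows, Eq. (5) acquires the extra force

$$a\,\bar v\cos\big(q^u(t_1)+a\bar q\big)\,(t_1-t)_+ .$$

Many spikes give a Fourier sum in $a$. As the error decays, $a$ runs from $1$ to $0$, and the EPDE reads this sum as an input signal.

## III. UNIVERSAL DEFINITE CONDITIONS

### *A. Storage of inputs in the guess*

The following assumption is in force in Subsections A–D.

**Assumption 1**: $\Xi$ contains a basis $\xi_1,\dots,\xi_m$ of $\mathbb R^m$ with $\xi_i^{\mathrm T}K\xi_j\ne0$ for all $i,j$.

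If $\Xi$ spans $\mathbb R^m$, this holds for every $K$ outside finitely many hyperplanes. For $m=1$ it says that $\psi$ is not constant.

We may take each $\xi_i$ to be a longest frequency on its line. Choose $\theta>0$ such that every other frequency on that line, apart from $-\xi_i$, has length at most $e^{-\kappa\theta}|\xi_i|$.

Put $h_{\xi,s}(t)=(s-t)_+K\xi$, so that $\langle h_{\xi,s},u\rangle=\xi^{\mathrm T}q^u(s)$. Given distinct nodes $t_1,\dots,t_N\in(0,T)$, with $N$ even, define for $\alpha=(i,j)$

$$h_\alpha=h_{\xi_i,t_j},\qquad z_\alpha(u)=\langle h_\alpha,u\rangle,\qquad E=\operatorname{span}\{h_\alpha\}.$$

The $h_\alpha$ are linearly independent, so $\dim E=mN$ is even. By Assumption 1, all the products $\Gamma_{\alpha\beta}=\langle h_\alpha,h_\beta\rangle$ are nonzero. Consider the control system

$$\frac{\mathrm du}{\mathrm d\tau}=-\nabla J(u)+\sum_\alpha\operatorname{Re}\big(c_\alpha(\tau)e^{\mathrm iz_\alpha(u)}\big)h_\alpha. \tag{8}$$

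**Lemma 2**: Let the inputs $c_\alpha$ be continuous and complex-valued, with compact support in $(0,\theta)$. For any $\Lambda,\rho,\varepsilon>0$ there is a guess $w$ for which the right sides of Eqs. (5) and (8) differ by at most $\varepsilon a^{1/4}$. This holds for all $\tau\ge0$, all $\|u\|\le\rho$ and all problems in $\mathcal P(\Lambda)$. Moreover, $|w_q|\le\varepsilon$, and the support of $w$ has measure at most $\varepsilon$.

Proof: *Step 1: the leading term.* For the guess (7), the state defining $J_a(u)$ satisfies

$$q=q^u+aw_q,\qquad v=v^u+aw_v,\qquad \dot y=g(x,t)+G(x,t)u+a\big[g(x^0,t)-g(x^0+w,t)\big].$$

Let $\omega(t)=\min\{1,a|w(t)|\}$. The last term above is bounded by $C\omega$. Each of $g,G,g_x,G_x,\ell_x$ is bounded and Lipschitz, so its values at $x$ and $x^u$ differ by at most $C(\omega+|y-y^u|)$. The Gronwall and Cauchy–Schwarz inequalities give $\sup|y-y^u|\le C\|\omega\|_{L^2}$. Since $w(T)=0$, the same argument bounds the change of $\mu$ in Eq. (6). The gradient of $\varphi+\int\ell\,\mathrm dt$ therefore changes by at most $C\|\omega\|_{L^2}$.

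The $\psi$-term of $J_a$ is

$$\int_0^T\psi_q(q^u+aw_q)^{\mathrm T}v^u\,\mathrm dt+aI_a(u),\qquad I_a(u)=\int_0^T\psi_q(q^u+aw_q)^{\mathrm T}w_v\,\mathrm dt.$$

Since $\psi_q$ and $\psi_{qq}$ are bounded and Lipschitz, the gradient of the first integral also differs from its value at $a=0$ by at most $C\|\omega\|_{L^2}$. Hence

$$\|\nabla J_a-\nabla J-a\nabla I_a\|\le C(\Lambda,\rho)\|\omega\|_{L^2}. \tag{9}$$

*Step 2: spikes.* For each node $t_j$, take finitely many pairs $(\bar q_{jl},\bar v_{jl})\in\mathbb R^m\times\mathbb R^m$ with $|\bar q_{jl}|\le\varepsilon$. Assign to them disjoint intervals of length $\sigma$ within $O(\sigma)$ of $t_j$. On each interval, let $w_q$ be a smooth bump of height $\bar q_{jl}$ that is constant on the middle half. Let $w_v$ be a smooth bump supported in that half, with integral $\bar v_{jl}$ and height $O(1/\sigma)$. Then

$$\|\omega\|_{L^2}^2\le a^{1/2}\int_0^T|w|^{1/2}\mathrm dt=O\big((a\sigma)^{1/2}\big). \tag{10}$$

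Both $q^u(s)$ and $h_{\xi,s}$ are Lipschitz in $s$. Differentiating $I_a$ by means of Eq. (1) thus gives

$$-a\nabla I_a(u)=a\sum_j\sum_{\xi\in\Xi}b_\xi\,\xi^{\mathrm T}\Omega_j(a\xi)\,e^{\mathrm i\xi^{\mathrm T}q^u(t_j)}h_{\xi,t_j}+O(a\sigma), \tag{11}$$

where $\Omega_j(\eta)=\sum_l\bar v_{jl}e^{\mathrm i\eta^{\mathrm T}\bar q_{jl}}$.

*Step 3: choice of the pairs.* On the compact set $\Xi^*=\{a\xi:0\le a\le1,\ \xi\in\Xi\}$, define a continuous function by

$$\Omega_j^*(a\xi_i)=\frac{c_{(i,j)}(-\kappa^{-1}\ln a)}{2a\,b_{\xi_i}|\xi_i|^2}\,\xi_i,\qquad \Omega_j^*(-\eta)=\overline{\Omega_j^*(\eta)},$$

and by zero elsewhere, including the origin. By the choice of $\theta$, $\Omega_j^*(a\xi)=0$ unless $\xi$ is one of the $\pm\xi_i$. With $\Omega_j^*$ in place of $\Omega_j$, the sum in Eq. (11) is therefore exactly the sum in Eq. (8).

The closed complex span of the functions $e^{\mathrm i\eta^{\mathrm T}\bar q}$, $|\bar q|\le\varepsilon$, contains their $\bar q$-derivatives at $0$, hence all polynomials. It thus equals $C(\Xi^*)$, and $\Omega_j^*$ can be approximated uniformly by a sum $\Omega_j$ with complex coefficients. Averaging $\Omega_j(\eta)$ with $\overline{\Omega_j(-\eta)}$ makes the coefficients real without increasing the error.

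Choose the pairs so that the resulting error in Eq. (11) is at most $\varepsilon a/2$. Then take $\sigma$ small and use Eqs. (9)–(11). ■

### *B. Measurement of the unknown cost*

Call $\operatorname{Re}(ce^{\mathrm iz_\alpha})h_\alpha$, with constant $c\in\mathbb C$, a *basic field*. A *periodic field* is a smooth $E$-valued function of the $z_\alpha$ that is $2\pi$-periodic in each of them. Let $\mathcal G$ be the group generated by the flows of periodic fields. Its elements move only the $E$-component of $u$ and have bounded derivatives.

**Lemma 3**: Every element of $\mathcal G$ is a uniform limit on $H$ of finite compositions of flows of basic fields.

Proof: Such limits are uniformly continuous, so their set is closed under composition and uniform limits. Let $\mathfrak g$ consist of the periodic fields whose flow maps, at all real times, belong to this set. The Lie–Trotter and commutator product formulas converge uniformly by periodicity, so $\mathfrak g$ is a Lie algebra. By Gronwall's inequality, it is uniformly closed among the periodic fields.

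Let $\mathcal L=\sum_\alpha\mathbb Zh_\alpha$ and $X(p,h)=e^{\mathrm i\langle p,u\rangle}h$. Put

$$E_p=\{h\in E:X(p,h)\in\mathfrak g+\mathrm i\mathfrak g\}.$$

By Fourier approximation, it suffices to prove $E_p=E$ for all $p\in\mathcal L$. We know that $h_\alpha\in E_{\pm h_\alpha}$, and

$$[X(p,h),X(p',h')]=\mathrm iX\big(p+p',\ \langle p',h\rangle h'-\langle p,h'\rangle h\big). \tag{12}$$

For $\alpha\ne\beta$, the bracket of $X(h_\alpha,h_\alpha)$ and $X(h_\beta,h_\beta)$ gives $h_\beta-h_\alpha\in E_{h_\alpha+h_\beta}$, because $\Gamma_{\alpha\beta}\ne0$. A further bracket with $X(-h_\beta,h_\beta)$ gives

$$(\Gamma_{\alpha\beta}+\Gamma_{\beta\beta})h_\alpha-2\Gamma_{\beta\beta}h_\beta\in E_{h_\alpha}.$$

Hence $E_{h_\alpha}=E$, and $E_{-h_\alpha}=E$ by conjugation.

Suppose that $p,p'$ are linearly independent and $E_p=E_{p'}=E$. By Eq. (12), $E_{p+p'}$ contains the hyperplanes of $E$ orthogonal to $p$ and to $p'$. Thus $E_{p+p'}=E$.

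Every lattice point with at least two nonzero coordinates is reached from a signed generator by such additions of $\pm h_\alpha$, if two different generators are used first. For $k\ne0$, the point $kh_\alpha$ is reached as $(kh_\alpha+h_\beta)-h_\beta$. Finally, the bracket of $X(h_\alpha,h_\alpha)$ and $X(-h_\alpha,h_\alpha)$ gives $h_\alpha\in E_0$. ■

The maps in $\mathcal G$ do not depend on the problem. Information about the problem enters through the flow $S_\delta$ of $-\nabla J$ over a short time $\delta$. Let $\Pi$ be the orthogonal projection onto $E$.

**Lemma 4**: For $s\in E$ and a linear map $B:E\to E$, there are $\Phi_1,\Phi_2\in\mathcal G$ such that $\mathcal T_\delta=\Phi_2^{-1}S_\delta\Phi_2\Phi_1^{-1}S_\delta\Phi_1$ satisfies

$$\mathcal T_\delta(u)=O(\delta),\qquad \Pi\mathcal T_\delta(u)=\Pi u+\delta B\Pi\nabla J(s)+O(\delta^2) \tag{13}$$

for $u=O(\delta)$ as $\delta\to0^+$, uniformly over $\mathcal P(\Lambda)$.

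Proof: Take $c>\|B\|$, $A_1=cI-B$ and $A_2=-cI$. Then $A_1$ has a real logarithm by the power series, and $A_2$ has one because $\dim E$ is even. Write $A_i^{-1}=\exp C_i$, and let $\{h_\alpha^*\}$ be the basis of $E$ dual to $\{h_\alpha\}$.

Let $\Phi_i$ be the time-one map of the periodic field $C_i\sum_\alpha\sin(z_\alpha)h_\alpha^*$, followed by translation by $s$. Then $\Phi_i(0)=s$, and $\Phi_i'(0)$ equals $A_i^{-1}$ on $E$ and the identity on $E^\perp$. For $u=O(\delta)$, Lemma 1 gives

$$S_\delta\Phi_i(u)=\Phi_i(u)-\delta\nabla J(s)+O(\delta^2).$$

By Taylor's formula,

$$\Phi_i^{-1}S_\delta\Phi_i(u)=u-\delta\,\Phi_i'(0)^{-1}\nabla J(s)+O(\delta^2).$$

Since $A_1+A_2=-B$, Eq. (13) follows. ■

### *C. Execution of a program*

**Theorem 1**: Let Assumption 1 hold. Let $s_1,\dots,s_\nu\in H$, let $D:\mathbb R^\nu\to H$ be continuous, and let $\Lambda,\rho,\varepsilon>0$. There are a guess $w$ and a time $\tau_1\in(0,\varepsilon)$ such that, for every problem in $\mathcal P(\Lambda)$, the solution of the EPDE exists on $[0,\tau_1]$ and

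$$\big\|u(\tau_1)-D\big(J(s_1)-J(0),\dots,J(s_\nu)-J(0)\big)\big\|\le\varepsilon. \tag{14}$$

In addition,

$$\|\nabla J_a(u)-\nabla J(u)\|\le\varepsilon e^{-\kappa\tau/4}\qquad(\tau\ge\tau_1,\ \|u\|\le\rho), \tag{15}$$

$|w_q|\le\varepsilon$, and the support of $w$ has measure at most $\varepsilon$.

Proof: All estimates are uniform over $\mathcal P(\Lambda)$.

*Step 1: memory.* The functions $h_{\xi_i,s}$ with rational $s$ span a dense subspace of $H$, since a control orthogonal to them has $q^u=0$. By Lemma 1, the arguments of $D$ in Eq. (14) lie in a bounded set and change little when the $s_r$ do. At the price of an error $\varepsilon/4$, we may therefore assume that $D$ is smooth, and that the $s_r$ and the values of $D$ lie in the space $E^\circ$ built from finitely many rational nodes.

Add at least $\nu$ further rational nodes, making $N$ even, to obtain $E$. The scalar functions $(t_j-t)_+$ have a rational Gram matrix. Apply the Gram–Schmidt process without normalization, taking the old nodes first. After clearing denominators and multiplying by $K\xi_1$, we obtain nonzero, mutually orthogonal vectors $p_1,\dots,p_\nu\in\mathcal L$ that are orthogonal to $E^\circ$.

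*Step 2: measurement.* Fix a large integer $Q$. Starting from $u=0$, apply Lemma 4 for each $r\le\nu$ and $l=1,\dots,Q$, with

$$s=\frac lQs_r,\qquad Bh=\frac{\langle s_r,h\rangle}{Q\|p_r\|^2}\,p_r.$$

The result $u_\delta$ is $O(\delta)$ and satisfies

$$\frac{\langle p_r,u_\delta\rangle}{\delta}=\frac1Q\sum_{l=1}^Q\Big\langle s_r,\nabla J\Big(\frac lQs_r\Big)\Big\rangle+O(\delta). \tag{16}$$

The Riemann sum equals $J(s_r)-J(0)+O(1/Q)$.

*Step 3: output.* Choose a smooth $D_\delta:\mathbb R^\nu\to E^\circ$ that is $2\pi$-periodic in each variable and satisfies $D_\delta(\eta)=D(\eta/\delta)$ for $|\eta|\le1$. The field

$$X(u)=D_\delta\big(\langle p_1,u\rangle,\dots,\langle p_\nu,u\rangle\big)$$

is periodic because $p_r\in\mathcal L$. It is orthogonal to each $p_r$, so its time-one map is $u\mapsto u+X(u)$.

Take $Q$ large and then $\delta$ small. By Eq. (16), $u_\delta+X(u_\delta)$ lies within $\varepsilon/2$ of the original target in Eq. (14). We also require $2\nu Q\delta<\min\{\varepsilon,\theta\}$.

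*Step 4: realization.* With $\delta$ now fixed, the construction is a finite composition of elements of $\mathcal G$ and $2\nu Q$ copies of $S_\delta$. These maps are uniformly bounded and Lipschitz on bounded sets. By Lemma 3, we may replace the elements of $\mathcal G$ by compositions of time-one maps of basic fields, with arbitrarily small final error.

Replace each time-one map of a basic field $Z$ by the evolution

$$\frac{\mathrm du}{\mathrm d\tau}=-\nabla J(u)+\beta(\tau)Z(u),$$

where $\beta\ge0$ is a continuous pulse of unit integral inside an interval of length $\gamma$. By Gronwall's inequality, the error is $O(\gamma)$.

For small $\gamma$ we obtain inputs for Eq. (8), compactly supported in $(0,\tau_1)$ with $\tau_1<\min\{\varepsilon,\theta\}$, whose final error is at most $3\varepsilon/4$. The corresponding trajectories stay in a common ball of some radius $\rho_1$.

Apply Lemma 2 with radius $\max\{\rho,\rho_1+1\}$ and a sufficiently small accuracy $\varepsilon'\le\varepsilon$. Gronwall's inequality gives existence on $[0,\tau_1]$ and Eq. (14). Eq. (15) holds because the inputs vanish after $\tau_1$. ■

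### *D. Convergence to the global optimum*

We first show that the remaining infeasibility does not undo the result.

**Lemma 5**: Suppose that Eq. (15) holds and that the set $\{J\le J(u(\tau_1))+\varepsilon^2/\kappa\}$ lies in the open ball of radius $\rho$. Then the solution exists and stays in this set for all $\tau\ge\tau_1$. Every sequence of times tending to infinity has a subsequence along which $u$ converges to an extremal.

Proof: While $\|u\|\le\rho$, Young's inequality gives

$$\frac{\mathrm dJ(u)}{\mathrm d\tau}\le-\frac12\|\nabla J(u)\|^2+\frac12\varepsilon^2e^{-\kappa\tau/2}.$$

Integration proves the first claim and shows that $\int^\infty\|\nabla J\|^2\mathrm d\tau<\infty$. Since $\nabla J(u(\tau))$ is Lipschitz in $\tau$, it tends to zero. Lemma 1 ii) completes the proof. ■

**Theorem 2**: Let Assumption 1 hold. There is a sequence of guesses $w_1,w_2,\dots$, depending only on $T,K,\kappa,\psi$, with the following properties for every instance of Problem 1.

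i) The solution $u_k$ of the EPDE from $w_k$ exists for all $\tau\ge0$ when $k$ is large, and

$$\lim_{k\to\infty}\ \sup_{\tau\ge1/k}\operatorname{dist}\big(u_k(\tau),\mathcal M\big)=0. \tag{17}$$

ii) Suppose that the global minimizers are isolated among the extremals. Then for every sufficiently large $k$, $u_k(\tau)$ converges in $H$ to a global minimizer as $\tau\to\infty$, and the state converges uniformly to its trajectory.

Proof: We construct continuous rules $D_k$ that select a minimizer in the limit, even when there are ties.

Let $s_1,s_2,\dots$ be dense in $H$. By Lemma 1 i) and iii), there is $\nu_k\ge k$ such that each minimizer $\hat u$ of each problem in $\mathcal P(k)$ admits an index $r\le\nu_k$ with

$$\|s_r-\hat u\|+k\big(J(s_r)-J(\hat u)\big)\le1/k.$$

Put $d(u)=\operatorname{dist}(u,\mathcal M)$ and

$$d_k(u)=\min_{r\le\nu_k}\Big\{\|u-s_r\|+k\Big(J(s_r)-\min_{r'\le\nu_k}J(s_{r'})\Big)\Big\}.$$

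Fix a problem and a point $u$. For large $k$ we have $d_k(u)\le d(u)+1/k$. The points $s_r$ attaining $d_k(u)$ therefore form a minimizing sequence, and Lemma 1 ii) gives $\liminf d_k(u)\ge d(u)$. Consequently, for fixed $c$, the number

$$\pi_k(u,c)=\min\big\{1,\big(2-k(d_k(u)-c)\big)_+\big\}$$

is eventually $1$ if $d(u)\le c$, and eventually $0$ otherwise.

Consider the following exact selection. Let $\bar s_1$ be the first $s_r$ with $d(s_r)\le1/2$. Let $\bar s_{j+1}$ be the first $s_r$ with

$$\|s_r-\bar s_j\|\le2^{1-j},\qquad d(s_r)\le2^{-j-1}.$$

These points exist by density and converge to some $\hat u\in\mathcal M$.

Now run only $k$ rounds, with candidates $r\le\nu_k$. Replace each test $d(s_r)\le c$ by an independent trial with success probability $\pi_k(s_r,c)$. If no candidate passes, keep the previous point, or take $0$ in the first round. Define $D_k$ as the expectation of the final point. It is a polynomial in finitely many of the $\pi_k$, hence a deterministic continuous function of the numbers $J(s_r)-J(0)$, $r\le\nu_k$.

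For fixed $j$, the first $j$ exact rounds involve finitely many tests. For large $k$ all of them are reproduced with probability one. The later rounds move the point by at most $2^{2-j}$, so $\|D_k-\bar s_j\|\le2^{2-j}$. Thus $D_k\to\hat u$.

Let $w_k$ be given by Theorem 1 for $D_k$, with $\Lambda=\rho=k$ and $\varepsilon=1/k$. At a time less than $1/k$, $u_k$ is within $1/k$ of $D_k$. The sublevel sets of $J$ are bounded, so Lemma 5 applies for large $k$ and gives

$$\sup_{\tau\ge1/k}J(u_k(\tau))\to\min J.$$

Lemma 1 ii) now yields Eq. (17).

Under the hypothesis of ii), the compact set $\mathcal M$ is finite. Surround its points by disjoint closed balls that contain no other extremals. For large $k$, Eq. (17) confines $u_k(\tau)$, $\tau\ge1/k$, to one ball, and Lemma 5 forces convergence to its center. The state converges because $a\to0$. ■

In particular, one guess solves any finite list of problems whose global minimizers are isolated extremals. With uniform margins, one guess solves an infinite family.

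**Corollary 1**: Let Assumption 1 hold and let $\Lambda>0$. Consider all problems in $\mathcal P(\Lambda)$ with a minimizer $\hat u$ such that $J(u)-J(\hat u)\ge\|u-\hat u\|^2/\Lambda$ on $H$, and such that no other extremal lies within distance $1/\Lambda$ of $\hat u$. There is one guess from which the EPDE converges to $\hat u$ for all of them.

Proof: Given $\gamma>0$, Lemma 1 provides finitely many $s_r$ with $\min_rJ(s_r)\le\min J+\gamma$ throughout $\mathcal P(\Lambda)$. Let $D$ average them with weights proportional to $(\gamma-J(s_r)+\min_{r'}J(s_{r'}))_+$. Every point of positive weight lies within $\sqrt{2\gamma\Lambda}$ of $\hat u$, and so does $D$.

Apply Theorem 1 with $\gamma,\varepsilon$ small and $\rho$ large, depending only on $\Lambda$, so that

$$J(u(\tau_1))+\varepsilon^2/\kappa<J(\hat u)+\Lambda^{-3}.$$

By Lemma 5, the solution stays within $1/\Lambda$ of $\hat u$ and converges to it. ■

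No single guess can serve all problems without bounds on the data. Along a convergent solution, $q(T,\tau)$ stays in a bounded set. Adding a sufficiently deep well to $\varphi$ outside that set changes the optimum but leaves the solution unchanged.

### *E. Necessity of the conditions*

**Theorem 3**: For any $T,K,\kappa,\psi$, there are three instances of Problem 1 with $n=0$, each having a unique global minimizer that is an isolated extremal, with the following properties.

i) From no feasible guess does the EPDE converge to the global minimizer in all three.

ii) If $\Xi$ does not span $\mathbb R^m$, the same holds for every guess $(\tilde x,\tilde u)$, feasible or not.

Proof: Choose $\zeta$ with $\zeta^{\mathrm T}K^{-1}\zeta=1$, and take it orthogonal to $\Xi$ if $\Xi$ does not span. Put $h(t)=(T-t)\zeta$ and $W=\|h\|^2=T^3/3$. For $i=1,2,3$ take

$$R=K^{-1},\qquad \ell=0,\qquad \varphi=\chi_i(\zeta^{\mathrm T}K^{-1}q)-\psi(q),\qquad F_i(Y)=\tfrac12Y^2+W\chi_i(Y).$$

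Let $\chi_1$, $\chi_2-\chi_1$ and $\chi_3-\chi_2$ be smooth wells supported in $(-2,-1)$, $(1,2)$ and $(-4,-3)$, respectively. Choose them so that $F_i$ has a unique, nondegenerate global minimizer $Y_i$, located in the newest well.

Writing $u=Yh/W+u^\perp$ with $u^\perp\perp h$, we have

$$J(u)=F_i(Y)/W+\tfrac12\|u^\perp\|^2-\psi(0).$$

Thus $Y_ih/W$ is the unique global minimizer and is an isolated extremal.

The dynamics are linear, so along the EPDE we have $x=x^u+a(\tilde x-x^{\tilde u})$. Therefore

$$Y(\tau):=\zeta^{\mathrm T}K^{-1}q(T,\tau)=\langle h,u(\tau)\rangle+ab,$$

where the constant $b$ and the value $Y(0)$ are the same in the three problems.

In case i), $b=0$ and the two terms containing $\psi$ add up to a constant. In case ii), varying $u$ along $h$ moves $q$ and $v$ along $\zeta$, which changes neither term. In both cases Eq. (5) gives

$$\frac{\mathrm dY}{\mathrm d\tau}=-F_i'(Y)+(1-\kappa)b\,e^{-\kappa\tau}. \tag{18}$$

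Suppose that $(1-\kappa)b\ge0$. Since $F_i'(0)=0$, the half-line $[0,\infty)$ is forward invariant. If the first solution converges to $Y_1<0$, it is negative at all times. But $F_1=F_2$ on $(-\infty,0]$, so it also solves the second equation, and the second run misses $Y_2>0$.

If $(1-\kappa)b\le0$, the half-line $(-\infty,0]$ is forward invariant. Success in the second problem then forces failure in the third, because $F_2=F_3$ on $[0,\infty)$ and $Y_3<0$. ■

Theorems 2 and 3 give a criterion. For every $K$ outside finitely many hyperplanes, and for every $K$ when $m=1$, a sequence of guesses with the properties of Theorem 2 exists **if and only if** the frequencies of $\psi$ span $\mathbb R^m$.

## IV. ILLUSTRATIVE EXAMPLES

In the first example, the trigonometric term is part of the natural cost.

**Example 1**: Consider a planar arm with link lengths $l_1,l_2$, whose joint accelerations are the controls. The terminal miss of a target $z_*\in\mathbb C\setminus\{0\}$ is penalized by

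$$\tfrac12\big|l_1e^{\mathrm iq_1}+l_2e^{\mathrm i(q_1+q_2)}-z_*\big|^2 .$$

Enter this penalty in Lagrange form, which is also how a terminal cost enters the gradient $p_u$ in Eq. (16) of Ref. [7]. Up to a constant, it is a trigonometric polynomial with frequencies $\pm(1,0)$, $\pm(1,1)$ and $\pm(0,1)$.

For any scalar gain $K$, the basis $(1,0),(1,1)$ satisfies Assumption 1. One sequence of guesses therefore serves all obstacle penalties $\ell$, control weights $R$ and passive load dynamics $g,G$ admitted in Problem 1.

In the second example, the term is introduced without changing the OCP.

**Example 2**: Consider any problem

$$\dot y=g(y,t)+G(y,t)u,\qquad J=\varphi^\circ(y(T))+\int_0^T\Big(\tfrac12u^{\mathrm T}Ru+\ell(y,t)\Big)\mathrm dt$$

with a fixed initial state and the bounds of Problem 1. Adjoin $\dot q=v$ and $\dot v=u$, starting from zero. Take $\psi=\sum_i\cos(\xi_i^{\mathrm T}q)$, where the basis vectors $\xi_i$ are close enough to a common nonzero vector that Assumption 1 holds for the given $K$. Set $\varphi=\varphi^\circ(y)-\psi(q)$.

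On feasible trajectories, the cost changes only by a constant. The minimizers, the extremals and the control evolution from every feasible guess are thus unchanged. Nevertheless, Theorem 2 applies to the rewritten problem.

The effect of such a rewriting is clearest for $m=1$. With $\psi=0$, no guess solves the three problems of Theorem 3. Add $-v\sin q$ to their running costs and $-\cos q(T)$ to their terminal costs. They remain the same three OCPs up to a constant, and one guess now solves them all.

## V. CONCLUSION

For Problem 1 under Assumption 1, the definite conditions of the EPDE can store a program that measures the cost and moves the control to the global optimum. No noise, gain schedule or change of the evolution law is needed. Feasible guesses cannot do this universally. For generic gains, infeasible guesses can do it exactly when the frequencies of the trigonometric term span the control space. Two formulations that agree on all feasible trajectories may therefore behave very differently once arbitrary definite conditions are allowed.

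The stored program is an exhaustive search, and the guessed velocity may be extremely large, so the construction is not a practical algorithm. Quantitative bounds on the guess, the exceptional gain matrices, and free terminal time remain open.
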